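\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\dGR}{\delta_{\rm GR}}
\numberwithin{equation}{section}

\begin{document}

\title[Step length for discretized gradient flow]{A Short Proof of the Step Length
Estimate for Discretized Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53A07, 58D15}
\keywords{Manifold learning, normal deformations, step length, reach}

\begin{abstract}
A step of gradient descent in a space of embeddings replaces an embedding $\phi$ of a
compact manifold in $\R^N$ by $\phi+tu$, where $u$ is a vector field along $\phi$. For
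normal $u$, Gold and Rosenberg estimated how large $t$ can be with $\phi+tu$ still an
embedding. We derive their estimate, with a larger explicit constant, from two dot
products and the triangle inequality. The proof allows a boundary and uses no inverse
function theorem, tubular neighborhood or nearest point projection. The printed formula
for the constant needs two corrections, and we give examples showing why. For manifolds
without boundary, the same method gives the optimal step length.
\end{abstract}

\maketitle

\section{Introduction}

One way to fit a compact manifold $M$ to data in $\R^N$ is to minimize a penalty
function over all embeddings $\phi:M\to\R^N$. Gold and Rosenberg \cite{GR} showed that a
penalty which is invariant under diffeomorphisms of $M$ has gradient normal to
$\phi(M)$. A step of gradient descent then has the form
$$\phi_t=\phi+tu,$$
where $u$ is a smooth normal field with $|u|\le1$, and the descent can continue only if
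$\phi_t$ is again an embedding. Their main theorem \cite[Thm.~5.7]{GR} asserts that this
holds for
\begin{equation}\label{tstar}
|t|\le t^*=\min\{K^{-1},\delta/3\}.
\end{equation}
Here $K$ is the largest principal curvature of $\phi(M)$, and $\delta$ is a scale below
which normal segments do not meet. Most of their proof is spent on an explicit estimate
of $\delta$, obtained from a quantitative implicit function theorem on the normal
bundle.

In this paper we prove the theorem, including the estimate of $\delta$, without
inverting any map. If normal vectors $v$ at $x$ and $w$ at $y$ have the same endpoint,
then $y-x=v-w$. For nearby points the left side is almost tangent and $v,w$ are almost
normal to the same tangent space, so a dot product with one tangent vector shows that
$w$ is long. This is Lemma~\ref{lem:key}, and it replaces the whole implicit function
argument.

The statement needs some care. With $\delta$ as formally defined in \cite[(5.2)]{GR}, we
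prove \eqref{tstar} exactly as printed. However, the formula offered for $\delta$ in
\cite[Rem.~5.2]{GR} makes the theorem false if taken literally. It involves only local
data, so it cannot detect two sheets of $\phi(M)$ that almost touch, and it treats the
largest entry of a matrix as an operator norm. We prove the explicit estimate with these
two points corrected. When $\partial M=\emptyset$ we also find the optimal step length,
which contains every valid bound of this kind.

The paper is organized as follows. \S2 reviews earlier work, and \S3 outlines the proof
and lists the descriptions of $\delta$ in \cite{GR}. \S4 proves the key lemma. \S5
deduces the main result, Theorem~\ref{thm:main}, and then treats the optimal step. \S6
is a short discussion, and Appendix~A contains the counterexamples.

Throughout, $M$ is a smooth compact manifold, possibly with boundary, of dimension
$1\le k<N$. We use the standard criterion for an embedding.

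\begin{prop}[{\cite[Prop.~4.22]{Lee}}]\label{prop:emb}
A smooth injective immersion of a compact manifold is an embedding.
\end{prop}

\section{Related work}

The step length problem was studied by Gold \cite{Gold} and by Gold and Rosenberg
\cite{GR}. The shortest earlier route to such a bound that we know goes through
Federer's reach \cite{Fed}, and it has two parts. One first shows that normal segments
shorter than the reach form a tubular neighborhood; see \cite[Thm.~4.8]{Fed} and
\cite[App.~B]{PS}. One then bounds the reach from below, by \cite[Thm.~4.18]{Fed} or by
the thickness formula. This formula says that a closed submanifold has reach
$\min\{K^{-1},b/2\}$, where $b$ is the length of the shortest chord normal at both ends.
It was proved for knots by Litherland, Simon, Durumeric and Rawdon \cite{LSDR}, and for
submanifolds by Durumeric \cite{Dur} and Aamari {\it et al.}\ \cite[Thm.~3.4]{AKC}.
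Lieutier and Wintraecken \cite{LW} extended it to compact sets. Our proof uses neither
part of this route.

The individual estimates below are of a classical kind, and our contribution is to show
that they suffice. That a short chord is tangent up to a quadratic error is central to
\cite{Fed}; a proof by Taylor's formula is in \cite[Lem.~A.1]{CM}. Results on
disjointness of nearby normals, related to Lemma~\ref{lem:key}, appear in
\cite[App.~A]{Bre} and \cite[Thm.~1]{LS}. Proposition~\ref{prop:imm} is the usual focal
point computation \cite[\S6]{Mil}, and the triangle inequality in
Proposition~\ref{prop:step} is used in the same way in \cite{GR}.

Theorem~\ref{thm:opt} is a form of the thickness formula, so its statement is not new.
Projecting an arc onto an interior tangent comes from the standard proof of Schur's bow
lemma (see \cite{PZ}). The resulting chord bound is also used in \cite{LW}, and
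separating short arcs from double normals follows the treatment of knots in \cite{LSDR}.

\section{Proof Outline for the Step Length Estimate}

\subsection{General Overview}
We identify $M$ with $\phi(M)\subset\R^N$, so that $\phi_t(x)=x+tu_x$, and we write
$\nu_x=(T_xM)^\perp$. There are three things to rule out.
Proposition~\ref{prop:imm} shows that $d\phi_t$ has no kernel,
Lemma~\ref{lem:key} shows that nearby points do not collide, and the triangle inequality
shows that distant points do not collide.

\subsection{Note on the Constant $\delta$}\label{sec:delta}
Say that a pair of positive numbers $(\delta,\epsilon)$ \emph{separates normals} if
$x+v\ne y+w$ whenever
$$x,y\in M,\quad 0<|x-y|<\delta,\quad v\in\nu_x,\quad w\in\nu_y,\quad |v|,|w|<\epsilon.$$
Let $E(x,v)=x+v$ be the endpoint map on the normal bundle
$\nu\subset\R^N\times\R^N$. The constant $\delta$ is described in three ways in
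\cite{GR}.

\begin{enumerate}
\item[(D1)] \emph{By a property} \cite[\S5.1(8), Lem.~5.5]{GR}: the pair $(\delta,t^*)$
separates normals.

\item[(D2)] \emph{By a formal definition} \cite[(5.2)]{GR}: $E$ is a diffeomorphism onto
its image on each ball of radius $2\delta$ in $\nu$ whose center $(x,v)$ has
$|v|\le .999K^{-1}$. Distances are Euclidean, as in the lines preceding that definition.

\item[(D3)] \emph{By a formula} \cite[Rem.~5.2]{GR}. Writing $E$ in charts and
orthonormal normal frames, the steps listed there combine to give
\begin{equation}\label{dGR}
\dGR=\min\left\{\frac1{4NPL},\ \frac1{8NP^2LS}\right\}.
\end{equation}
On $|v|\le.999K^{-1}$, the number $P$ bounds $(DE)^{-1}$, the number $L$ bounds $D^2E$,
and $S=(N\sum_p(S^p)^2)^{1/2}$, where $S^p$ bounds the first partials of the $p$th
component of $E$. Since $DE$ has a column of unit length, $S\ge\sqrt N$.
\end{enumerate}

Theorem~\ref{thm:main} covers all three. We take $P$ and $L$ in operator norm, and
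return to entrywise norms in Remark~\ref{rem:compare}.

\section{A Condition for Disjoint Normal Segments}

Cover $M$ by finitely many charts $\psi:U\to M\subset\R^N$. Each $U$ is relatively open
in a closed convex subset of $\R^k$ with nonempty interior, such as $\R^k$ or a half
space. Let $P,L>0$ satisfy
\begin{equation}\label{PL}
|h|\le P\,|D\psi(a)h|,\qquad |D^2\psi(a)(h,h)|\le L|h|^2
\end{equation}
for all charts, all $a\in U$ and all $h\in\R^k$. Such charts and constants exist by
compactness. The constants in (D3) satisfy \eqref{PL}, because $E$ restricts to $\psi$
at $v=0$.

\begin{defn}
A point $y$ is \emph{near} $x$ if, in some chart, $x=\psi(a)$ and $y=\psi(a+h)$, the
segment from $a$ to $a+h$ lies in $U$, and $L|h|^2\le|D\psi(a)h|$. Set
$$\rho=\frac1{2P^2L},\qquad
\sigma=\inf\{|x-y|: x,y\in M,\ y\text{ is not near }x\}.$$
\end{defn}

The inequality in the definition holds whenever $|h|\le(PL)^{-1}$. Hence the near pairs
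contain a neighborhood of the diagonal of $M\times M$, and $\sigma\in(0,\infty]$ by
compactness.

\begin{lem}\label{lem:key}
The pair $(\sigma,\rho)$ separates normals.
\end{lem}

\begin{proof}
Suppose that $0<|x-y|<\sigma$ and $x+v=y+w$, with $v\in\nu_x$ and $w\in\nu_y$. Then $y$
is near $x$. Put $c(s)=\psi(a+sh)$ for $0\le s\le1$, and $T=c'(0)\ne0$. Since
$|c''|\le L|h|^2$,
$$|y-x-T|\le\tfrac12L|h|^2\le\tfrac12|T|,\qquad |c'(1)-T|\le L|h|^2\le P^2L|T|^2.$$
Now $y-x=v-w$, while $v\perp T$ and $w\perp c'(1)$. Therefore
$$\tfrac12|T|^2\le(y-x)\cdot T=w\cdot(c'(1)-T)\le P^2L\,|w|\,|T|^2,$$
and so $|w|\ge\rho$.
\end{proof}

\section{Estimates for Steps in Normal Directions}

\subsection{Notation and Definitions}
\begin{enumerate}
\item $u$ is a smooth normal field along $M$ with $|u|\le1$.

\item For $X=D\psi(a)h$, $Y=D\psi(a)h'$ and $v\in\nu_{\psi(a)}$, the second fundamental
form is ${\rm II}_v(X,Y)=v\cdot D^2\psi(a)(h,h')$. Differentiating
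$u\cdot D\psi\,h'=0$ gives
\begin{equation}\label{wein}
du(X)\cdot Y=-{\rm II}_u(X,Y).
\end{equation}

\item $K$ is the largest eigenvalue of ${\rm II}_n$ over all unit normals $n$, with
$K^{-1}=\infty$ if $K=0$. Thus $|{\rm II}_v(X,X)|\le K|v||X|^2$. By \eqref{PL} we have
$K\le P^2L$, so $\rho<K^{-1}$.
\end{enumerate}

\subsection{Calculating the Step Length}

\begin{prop}\label{prop:imm}
The map $\phi_t$ is an immersion for $|t|<K^{-1}$.
\end{prop}

\begin{proof}
By \eqref{wein}, $d\phi_t(X)\cdot X\ge(1-K|t|)|X|^2>0$ for $X\neq0$.
\end{proof}

\begin{prop}\label{prop:step}
If $(\delta,\epsilon)$ separates normals, then $\phi_t$ is an embedding for
$|t|<\min\{K^{-1},\delta/2,\epsilon\}$. In particular, $\phi_t$ is an embedding for
\begin{equation}\label{explicit}
|t|<\min\left\{\frac\sigma2,\ \frac1{2P^2L}\right\}.
\end{equation}
\end{prop}

\begin{proof}
If $x+tu_x=y+tu_y$, then $|x-y|\le2|t|<\delta$ and $|tu_x|,|tu_y|<\epsilon$, so $x=y$.
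Now apply Propositions~\ref{prop:imm} and~\ref{prop:emb}. The bound \eqref{explicit}
follows from Lemma~\ref{lem:key} and $\rho<K^{-1}$.
\end{proof}

\subsection{The Main Theorem}
It only remains to insert the constants of \S\ref{sec:delta}.

\begin{thm}\label{thm:main}
Let $u$ be a smooth normal field along $\phi(M)$ with $|u|\le1$, and let
$t^*=\min\{K^{-1},\delta/3\}$. Then $\phi_t=\phi+tu$ is an embedding for $|t|\le t^*$ in
each of the following cases:
\begin{enumerate}
\item[(i)] $0<\delta\le\min\{\sigma,\rho\}$, for example $\delta=\min\{\sigma,\dGR\}$;
\item[(ii)] $\delta$ is as in {\rm (D2)}.
\end{enumerate}
If $\delta$ only satisfies {\rm (D1)}, then $\phi_t$ is an embedding for $|t|<t^*$.
\end{thm}

\begin{proof}
Case (i) is contained in \eqref{explicit}, and $\dGR\le\rho/(4N^{3/2})$ by \eqref{dGR}.
The last assertion is Proposition~\ref{prop:step} with $\epsilon=t^*$.

In case (ii), if $|x-y|,|v|,|w|<\delta$, then $(x,v)$ and $(y,w)$ lie in the ball of
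radius $2\delta$ about $(x,0)$. So $(\delta,\delta)$ separates normals. Also
$\delta<K^{-1}$. Indeed, if ${\rm II}_n$ has the eigenvalue $K>0$ for a unit normal $n$
at $x$, then $E$ is singular at $(x,K^{-1}n)$ \cite[Lem.~6.3]{Mil}, which forces
$2\delta\le.001K^{-1}$. Proposition~\ref{prop:step} now applies to all $|t|<\delta/2$.
\end{proof}

\begin{rem}\label{rem:compare}
The theorem departs from a literal reading of \cite{GR} in three places.

(a) \emph{The constant $\sigma$.} In passing from (D2) to (D3), \cite{GR} treats the
points of $M$ within Euclidean distance $\dGR$ of $x$ as lying in the coordinate ball of
radius $(2NL\|DE(x,0)^{-1}\|)^{-1}$ about $x$. Every point of that ball is near $x$. So
whenever this step is justified we have $\sigma\ge\dGR$, and (i) holds with
$\delta=\dGR$. In general $\sigma$ cannot be dropped (Example~\ref{ex:neck}).

(b) \emph{The norms.} If \eqref{dGR} is computed from entrywise bounds $P_0,L_0$, as in
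\cite{GR}, then \eqref{PL} holds with $P=\sqrt{kN}P_0$ and $L=k\sqrt NL_0$, by the
Cauchy--Schwarz inequality. Hence $\rho\ge4\dGR/k^2$, and (i) applies to
$\delta=\min\{\sigma,4\dGR/k^2\}$. Some factor depending on the dimension is necessary
(Example~\ref{ex:norm}).

(c) \emph{The endpoint.} Under (D1) alone, $|t|=t^*$ must be excluded
(Example~\ref{ex:circle}).
\end{rem}

\subsection{The Optimal Step for Closed Manifolds}
This subsection is not needed for Theorem~\ref{thm:main}. It shows that the dot product
of Lemma~\ref{lem:key} loses nothing if $c$ is a geodesic and $T$ is taken at its
midpoint.

Let $\partial M=\emptyset$. A \emph{double normal} is a chord with ends $x\ne y$ in $M$
and $y-x\in\nu_x\cap\nu_y$. A longest chord is one. Every double normal has length at
least $\sigma$, by Lemma~\ref{lem:key} with $v=y-x$ and $w=0$. By compactness there is a
shortest one, and we call its length $b$. Note that $K>0$, since otherwise the geodesics
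of $M$ would be straight lines.

\begin{thm}\label{thm:opt}
Let $\partial M=\emptyset$ and $\tau=\min\{K^{-1},b/2\}$. Then $\phi_t$ is an embedding
for every smooth normal field $u$ with $|u|\le1$ if and only if $|t|<\tau$.
\end{thm}

\begin{proof}
Rescale so that $K=1$, and let $|t|<\tau$. By Proposition~\ref{prop:imm} we need only
prove injectivity. Let $d_M$ be the intrinsic distance, taken to be infinite between
different components.

Suppose that $0<d_M(x,y)=2\ell\le\pi$. Join $x$ to $y$ by a unit speed geodesic
$\gamma:[-\ell,\ell]\to M$, and put $T=\gamma'(0)$. As $\gamma''$ is normal,
$|\gamma''|\le1$, so the angle between $\gamma'(s)$ and $T$ is at most $|s|\le\pi/2$.
Since $u_x\perp\gamma'(-\ell)$ and $u_y\perp\gamma'(\ell)$, we get
\begin{equation}\label{bow}
(y-x)\cdot T\ge\int_{-\ell}^{\ell}\cos s\,ds=2\sin\ell,\qquad
|u_x\cdot T|,\ |u_y\cdot T|\le\sin\ell.
\end{equation}
Thus $(\phi_t(y)-\phi_t(x))\cdot T\ge2(1-|t|)\sin\ell>0$.

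Next, if the compact set $\{d_M\ge\pi\}$ is not empty, let $(x,y)$ minimize $|x-y|$ on
it. If $d_M(x,y)=\pi$, then $|x-y|\ge2$ by \eqref{bow}. Otherwise $(x,y)$ is a local
minimum of $|x-y|^2$ on $M\times M$, so the chord is a double normal and $|x-y|\ge b$.
All pairs in this set are therefore at least $2\tau>2|t|$ apart, and they cannot
collide.

For the converse it suffices to treat $t=\tau$, since $u$ can be rescaled. If
$\tau=b/2$, use bump functions to choose $u$ so that both ends of a shortest double
normal move to its midpoint. If $\tau=1$, take a unit normal $n$ at a point $x$ and an
eigenvector $X$ of ${\rm II}_n$ with eigenvalue $1$. Let $u_y$ be the component of $n$
in $\nu_y$. The tangent field $n-u$ vanishes at $x$, so $du(X)$ is tangent. By
\eqref{wein}, $du(X)=-X$, and hence $d\phi_1(X)=0$.
\end{proof}

\section{Discussion}

The implicit function theorem shows that the endpoint map is locally both injective and
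surjective. The step length problem needs only injectivity, and this is why
Lemma~\ref{lem:key} can replace it. The bound \eqref{explicit} is also easier to
evaluate than \eqref{dGR}. It uses two derivatives of $\phi$ and no normal frame, while
\eqref{dGR} uses two derivatives of a normal frame and the inverse of $DE$ close to the
focal set. What remains is one global quantity, $\sigma$ or $b$, which
Example~\ref{ex:neck} shows to be unavoidable. We have not considered how to update it
efficiently from one gradient step to the next.

\appendix
\section{Examples for the Corrections}

\begin{ex}[Local data do not suffice]\label{ex:neck}
For $0\le\eta\le1$, consider the closed plane curve
$$\theta\mapsto\bigl(\cos\theta,\ (\eta+\cos^2\theta)\sin\theta\bigr).$$
It is an immersion for all such $\eta$ and an embedding for $\eta>0$. In the coordinate
$\theta$, the constants $K,P,L,S$ are bounded uniformly in $\eta\in[0,1]$ by
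compactness, for either choice of norm. So $\min\{K^{-1},\dGR/3\}$ has a positive lower
bound independent of $\eta$. But the inward unit normal moves both points $(0,\pm\eta)$
to the origin at $t=\eta$.
\end{ex}

\begin{ex}[Entrywise norms do not suffice]\label{ex:norm}
Let $N=4^m$ and $k=N-1$. Let $H$ be the $m$th tensor power of $\frac12J-I$, where $J$ is
the $4\times4$ matrix of ones. Then $H$ is orthogonal, has entries $\pm N^{-1/2}$, and
fixes $(1,\dots,1)$. Put $e=k^{-1/2}(1,\dots,1,0)$ and $n=(0,\dots,0,1)$, so that $He$
and $Hn$ have entries $O(N^{-1/2})$. For $q$ in the closed unit ball of $\R^k=n^\perp$
and $s=q\cdot e$, the map
$$E(q,v)=H\bigl[q-se+(1+v)(e\sin s+n\cos s)\bigr]$$
is the endpoint map of a piece of a cylinder with $K=1$, covered by one convex chart.

We have $DE=HA$, where $A$ is the identity on $\{e,n\}^\perp$ and preserves the plane of
$e,n$. Both $A$ and $A^{-1}$ have operator norm at most $1000$ for $|v|\le.999$. So $DE$
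and $(DE)^{-1}$ have entries $O(N^{-1/2})$. Each second partial of $E$ is $k^{-1/2}$
times a bounded combination of $He$ and $Hn$. Thus $P_0=O(N^{-1/2})$, $L_0=O(N^{-1})$
and $S=O(N^{1/2})$, and the entrywise value of $\dGR$ is at least a constant times
$\sqrt N$. For large $N$ this exceeds the diameter of the chart and gives $t^*=1$. But
at $t=1$ the inward unit normal collapses the cylinder onto its axis.
\end{ex}

\begin{ex}[The endpoint under (D1)]\label{ex:circle}
For the unit circle in $\R^2$ we have $K=1$, and the pair $(3,1)$ separates normals. So
$\delta=3$ satisfies (D1), with $t^*=1$. For the inward unit normal, $\phi_1$ is
constant.
\end{ex}

\begin{thebibliography}{99}

\bibitem{AKC}
E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, and L. Wasserman,
\emph{Estimating the reach of a manifold}, Electron. J. Stat. \textbf{13} (2019),
1359--1399.

\bibitem{Bre}
P. Breuning, \emph{Compactness of immersions with local Lipschitz representation},
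arXiv:1201.4993.

\bibitem{CM}
T. H. Colding and W. P. Minicozzi II, \emph{Width and mean curvature flow},
arXiv:0705.3827.

\bibitem{Dur}
O. C. Durumeric, \emph{Thickness formula and $C^1$-compactness for $C^{1,1}$ Riemannian
submanifolds}, arXiv:math/0204050.

\bibitem{Fed}
H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. \textbf{93} (1959),
418--491.

\bibitem{Gold}
D. Gold, \emph{Gradient flows of penalty functions in the space of smooth embeddings},
arXiv:1504.01992.

\bibitem{GR}
D. Gold and S. Rosenberg, \emph{Discretized gradient flow for manifold learning},
arXiv:1901.09057.

\bibitem{Lee}
J. M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd ed., Graduate Texts in
Mathematics, vol.~218, Springer, New York, 2013.

\bibitem{LS}
G. Leobacher and A. Steinicke, \emph{Existence, uniqueness and regularity of the
projection onto differentiable manifolds}, arXiv:1811.10578.

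\bibitem{LW}
A. Lieutier and M. Wintraecken, \emph{Manifolds of positive reach, differentiability,
tangent variation, and attaining the reach}, arXiv:2412.04906.

\bibitem{LSDR}
R. A. Litherland, J. Simon, O. Durumeric, and E. Rawdon, \emph{Thickness of knots},
Topology Appl. \textbf{91} (1999), 233--244.

\bibitem{Mil}
J. Milnor, \emph{Morse Theory}, Princeton University Press, Princeton, NJ, 1963.

\bibitem{PZ}
A. Petrunin and S. Zamora Barrera, \emph{What is differential geometry: curves and
surfaces}, arXiv:2012.11814.

\bibitem{PS}
D. Platt and R. S\'anchez Gal\'an, \emph{Lower bounds for the reach and applications},
arXiv:2505.08427.

\end{thebibliography}

\end{document}
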